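# Inverse Density from a Sparse Graph: Separating Geometry from Density without Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the inverse density $1/p$, together with the geometry of the space carrying $p$, from the directed, unweighted $k$-nearest-neighbor graph of $n$ sample points. No coordinates, distances or rankings of neighbors are observed. The known guarantees require $k$ to grow like a power of $n$, and von Luxburg and Alamgir asked in 2013 whether sparse graphs contain this information at all.

We show that the answer depends on the dimension $d$. For $d\ge2$ a polylogarithmic $k$ suffices. A polynomial-time algorithm, based on a regularized inverse of the graph Laplacian, recovers the density at every sample point and all geodesic distances, up to the unavoidable global scale. This holds for unknown domains in $\mathbb R^d$ and for unknown sub-manifolds of a Euclidean space. For $d=1$ recovery is impossible unless $k\ge n^{1/4-o(1)}$.

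## 1 Introduction

A sample from a density $p$ on a space $\Omega$ reflects both the shape of $\Omega$ and the preferences of the sampling process. The inverse density separates the two, since weighting the sample by $1/p$ turns it into the volume measure. Que and Belkin [15] proposed to estimate $1/p$, and ratios $q/p$, by regularizing a Fredholm equation built from a kernel matrix. They named the separation of geometry from density as a prospective use.

Their kernel has a fixed width, so it presupposes that distances are known. Much of graph-based learning instead uses the kernel that equals one when $X_j$ is among the $k$ nearest neighbors of $X_i$, and zero otherwise. Often this graph is all that is available. Its rows sum to $k$ whatever $p$ is, so the density seems to have been normalized away.

Von Luxburg and Alamgir [13] showed how to recover $p$ nevertheless, provided that

$$k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}. \tag{1}$$

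Graphs used in practice are far sparser. They posed as an open problem whether the failure on sparse graphs belongs to their method or to the graphs themselves. We show that for $d\ge 2$ the information is present at polylogarithmic degree, while for $d=1$ it is not.

The main idea is as follows. Let $r_i$ be the distance from $X_i$ to its $k$-th neighbor and let $\lambda_i=\log r_i$. Since $1/p(X_i)$ is nearly proportional to $r_i^d$, it suffices to find $\lambda$ up to an additive constant. Unreciprocated edges give estimates $s_{ij}$ of $\lambda_j-\lambda_i$ for neighboring vertices, with an error $\sigma\ll k^{-1/2}$. Crossing $\Omega$ takes about $N=(n/k)^{1/d}$ edges. In a sparse graph the signal per edge, of order $1/N$, is therefore far below the error.

Let $W$ be the symmetrized adjacency matrix, $L$ its Laplacian and $G=(\ell^{-2}+L)^{-1}$ a regularized inverse. The exact differences $F^\circ_{ij}=W_{ij}(\lambda_j-\lambda_i)/k$ satisfy

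$$(GF^\circ G)_{ij}=G_{ij}(\lambda_j-\lambda_i). \tag{2}$$

This converts local differences into long-range ones while averaging over all paths. We apply it to the estimates $s_{ij}$.

The difficulty is that $G$ and the errors come from the same graph, and a correlation of order $1/N$ between them would already overwhelm the signal. For a uniform sample, the relevant correlations cancel by reflection symmetry. Near any point, the actual sample is within total variation about $\sqrt k/N$ of a uniform one. This suggests a bias of $\sigma\sqrt k/N\ll1/N$ per edge. The main work is to prove such a bound although $G$ is not local.

**Remark 1: Shortest paths are not enough.** Rescaled hop distances converge to the distances of the metric $p^{2/d}g$, where $g$ is the metric of $\Omega$ [1]. Replacing $(g,p)$ by $(e^{2f}g,e^{-df}p)$ changes neither this metric nor the sampling distribution. Geometry and density can only be separated through a lower-order effect, which here is the asymmetry of the edges.

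**Remark 2: The role of the dimension.** The proof controls the fluctuations by $\int(1+|x|)^{2-2d}dx$ and the correlations by $\int|x|(1+|x|)^{-2d}dx$. For $d\ge2$ the first diverges at most logarithmically and the second converges.

The contributions are the following.

1. For $d\geq 2$ we recover the density and the geodesic distances, uniformly over the sample, from a graph of polylogarithmic degree (Theorem 1). To our knowledge, all earlier guarantees needed polynomial degree.
2. The result covers unknown curved manifolds, and needs only a Lipschitz density and $C^2$ geometry.
3. For $d=1$ we prove that polynomial degree is necessary for every estimator (Theorem 3).

## 2 Related work

When coordinates are observed, much is known. See [15, 10] for density ratios, [7] for integration with estimated inverse densities, and [8] for the volume measure of a manifold.

For unweighted graphs, the closest work is [13]. It estimates the gradient of $\log p$ from local imbalances of edges and integrates it along shortest paths, under condition (1). The idea of reading the density from edge asymmetry comes from there. Hashimoto, Sun and Jaakkola [9] use the stationary distribution of the directed random walk under the same degree condition, and report good empirical behavior on much sparser graphs. Consistency results for local ordinal embedding [17, 2] also concern polynomially large $k$.

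Limits of Laplacians on nearest-neighbor graphs are studied in [18, 4]. Reconstruction from graphs whose connection rule depends only on distance is studied in [6, 11]. There the length scale does not adapt to $p$, so the ambiguity of Remark 1 does not arise. Estimating short distances from common neighbors, as we do, is standard in that literature.

Our analysis borrows from stochastic homogenization. Expanding an averaged resolvent in irreducible paths is the approach of Bourgain [3], developed by Kim and Lemm [12]. Its algebra is that of Boolean cumulants [16]. Bounding fluctuations through sensitivity to local changes goes back to Naddaf and Spencer [14]. We prove the estimates of these kinds that we need.

## 3 Settings and Algorithms

### 3.1 Some preliminaries

Let $X_1,\dots,X_n$ be i.i.d. with density $p$ on a $d$-dimensional set $\Omega$. We observe the matrix $A$, where $A_{ij}=1$ if $X_j$ is one of the $k$ other sample points nearest to $X_i$ in Euclidean distance, and $A_{ij}=0$ otherwise. The dimension $d$ is known. Put

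$$W_{ij}=A_{ij}A_{ji},\qquad (Lu)_i=\frac1k\sum_jW_{ij}(u_i-u_j).$$

*Hop distance* refers to the graph $W$. Let $\omega_d$ be the volume of the unit ball, and let $\varrho(x)=(k/(n\omega_dp(x)))^{1/d}$ be the nominal neighbor radius. Let $\Gamma(t)$ be the volume of the intersection of two unit balls at distance $t$, divided by $\omega_d$. It maps $[0,2]$ bijectively onto $[0,1]$.

We use the parameters

$$\alpha=\frac1{4(d+2)(4d+7)},\quad \tau=k^{-2\alpha},\quad \eta=\tau^{4d+7}=k^{-1/(2d+4)},\quad N=(n/k)^{1/d},\quad \ell=\tau^2N.$$

### 3.2 The algorithm

**Step 1: Local differences.** Compute

$$\delta_{ij}=\Gamma^{-1}\Big(\frac1k\sum_lA_{il}A_{jl}\Big),\qquad t_{il}=\frac{\omega_d}{\omega_{d-1}k\eta^{d-1}}\sum_{l':\,\delta_{ll'}\le\eta}(A_{l'i}-A_{il'}).$$

Let $s_{ij}$ be the average of $t_{il}-t_{jl}$ over all $l$ with $|\delta_{il}-1|\le\eta^2$ and $|\delta_{jl}-1|\le\eta^2$, or zero if there is no such $l$. The matrix $F_{ij}=W_{ij}s_{ij}/k$ is antisymmetric.

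**Step 2: Regularized inversion.** Let $G=(\ell^{-2}+L)^{-1}$, and let $\mathbf 1_a$ be the indicator of the vertices within $\tau\ell$ hops of $a$. Set

$$S(a,b)=\frac{\mathbf 1_a^{T}GFG\,\mathbf 1_b}{\mathbf 1_a^{T}G\,\mathbf 1_b}.$$

**Step 3: The density.** Flag vertex $i$ if $\sum_jW_{ij}\le(1-\tau)k$. Call a vertex *inner* if it is at least $\tau N$ hops from all flagged vertices, and *core* if it is at least $\sqrt\tau N$ hops from them. Let $i^*$ be a core vertex nearest to $i$ in hop distance.

Fix a core vertex $o$. For each $i$, take a shortest sequence of inner vertices $o=a_0,\dots,a_J=i^*$ with consecutive hop distances at most $\ell$. Set

$$\hat\lambda_i=\sum_{j=1}^JS(a_{j-1},a_j),\qquad \hat p_i=e^{-d\hat\lambda_i}\cdot\frac1n\sum_je^{d\hat\lambda_j}.$$

**Step 4: The geometry.** Let $\hat D_{ij}$ be the length of a shortest path in $W$ from $i^*$ to $j^*$ through inner vertices, where a step leaving $a$ has length $(k/(n\omega_d\hat p_a))^{1/d}$.

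If a step is undefined, the output is arbitrary. All steps take polynomial time.

## 4 Theoretical analysis: recovery and impossibility for sparse graphs

### 4.1 Assumptions

The set $\Omega$ is compact and connected, and is one of the following:

1. a domain in $\mathbb R^d$ with $C^2$ boundary;
2. a $d$-dimensional $C^2$ sub-manifold, without boundary, of a Euclidean space.

The density $p$ is positive and Lipschitz on $\Omega$. We write $d_\Omega$ for geodesic distance. Dilations do not change the graph, so we fix the scale by $\operatorname{vol}(\Omega)=1$.

### 4.2 Main Theorems

#### 4.2.1 Dimension at least two

**Theorem 1.** *Let $d\ge2$ and $k\ge(\log n)^{2/\alpha}$. Suppose that*

*(1) $\Omega$ is a domain and $k\le n^{2/(d+2)}(\log n)^{d/(d+2)}$, or*

*(2) $\Omega$ is a sub-manifold and $k\le n^{2/(3d+2)}$.*

*There are constants $C,n_0$, depending only on $\Omega$ and $p$, such that for $n\ge n_0$, with probability at least $1-1/n$,*

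$$\max_i\Big|\frac{\hat p_i}{p(X_i)}-1\Big|+\max_{i,j}\big|\hat D_{ij}-d_\Omega(X_i,X_j)\big|\le Ck^{-\alpha}.$$

*Proof.* See Section 5. ∎

**Remark.** In case (1) the theorem covers every degree from polylogarithmic up to the earlier threshold (1). The power of the logarithm is large and has not been optimized. The proof does not reach $k\asymp\log n$.

As a consequence, the graph alone provides importance weights for the volume measure.

**Corollary 2.** *In the setting of Theorem 1, for each measurable $f$ with $|f|\le1$, with probability at least $1-2/n$,*

$$\Big|\frac1n\sum_i\frac{f(X_i)}{\hat p_i}-\int_\Omega f\Big|\le Ck^{-\alpha}.$$

*Proof.* Replace $\hat p_i$ by $p(X_i)$ and apply Hoeffding's inequality. ∎

#### 4.2.2 Dimension one

**Theorem 3.** *Let $p_0$ be uniform on $[0,1]$ and let $p_1(x)=(1+2x)^{-1/2}$ on $[0,3/2]$. The total variation distance between the laws of $A$ under $p_0$ and $p_1$ is at most $Ck^2(\log n)^9/\sqrt n$.*

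*Proof.* See Appendix C. ∎

The first density is constant and the second varies by a factor of two. Hence for $k\le n^{1/4}(\log n)^{-5}$ no estimator recovers both, even up to scale. We do not determine the exact threshold in dimension one.

## 5 Proofs of Theorems

Constants depend only on $\Omega$ and $p$, and $n$ is large. Put $\Lambda=\log n$, $\varphi=\sqrt{\Lambda/k}$ and $\sigma=\varphi\sqrt\eta$. The conditions on $k$ give

$$\Lambda\le\tau^{-1/4},\qquad 1/N\le\varphi\le\eta^{d+1},\qquad \sigma\sqrt k\le\tau^{2d+3}. \tag{3}$$

In case (2) they also give $k^{3/2}\le N$.

We replace the sample by a Poisson process of intensity $np$. It has exactly $n$ points with probability $\gtrsim n^{-1/2}$, so a failure probability $O(n^{-9})$ suffices. *With high probability* means with probability $1-O(n^{-10})$.

### 5.1 Basics about the graph

The relative Vapnik–Chervonenkis inequality, applied conditionally on the number of points, gives with high probability

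$$\big|\#\{i:X_i\in B\}-nP(B)\big|\lesssim\sqrt{\Lambda nP(B)}+\Lambda \tag{4}$$

for all Boolean combinations $B$ of at most three balls. Here $P$ is the law with density $p$. Call a vertex *interior* if it is at least $C_0/N$ from $\partial\Omega$, for a large constant $C_0$. In case (2) all vertices are interior.

Near an interior vertex we use *local units*: we rescale so that $\varrho=1$ there and project onto the tangent plane. On a ball of bounded radius the intensity is then $(k/\omega_d)(1+O(\varphi))$. The projection distorts distances by a factor $1+O(\varphi^2)$.

**Lemma 4.** *Suppose that (4) holds.*

*(a) All $r_i\asymp1/N$, and every ball centered in $\Omega$ of radius $\gtrsim\eta^2/N$ contains a vertex. Also $1+\operatorname{hop}(i,j)\asymp1+N|X_i-X_j|$.*

*(b) Interior vertices satisfy $r_i=\varrho(X_i)(1+O(\varphi))$ and are not flagged.*

*(c) Every point of $\partial\Omega$ is within $O(1/N)$ of a flagged vertex.*

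*Proof.* A small ball of radius $s$ centered in $\Omega$ has probability $\asymp s^d$, and $k\eta^{2d}\gg\Lambda$. This gives the first two claims of (a). Vertices within distance $c/N$ are then adjacent in $W$, and $d_\Omega$ is comparable to Euclidean distance. This gives the third.

The estimate in (b) is (4) in local units. It confines the unreciprocated neighbors of $i$ to a shell containing $O(k\varphi)=o(k\tau)$ points.

For (c), rescale at a boundary point $y$ so that $\varrho(y)=1$. On bounded sets $\Omega$ approaches a half-space. A vertex $i$ within $o(1)$ of $y$ has $r_i=2^{1/d}+o(1)$. Take a small fixed ball centered on the inward normal, at a depth strictly between $1$ and $2^{1/d}$. Its $\gtrsim k$ vertices are neighbors of $i$ and have radii $1+o(1)$, so they do not reciprocate. Thus $i$ is flagged. ∎

The next lemma shows that the graph determines ratios of the realized radii more accurately than the order $k^{-1/2}$ at which those radii fluctuate.

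**Lemma 5.** *If (4) holds, then $|s_{ij}-(\lambda_j-\lambda_i)|\lesssim\sigma$ for all adjacent interior vertices $i,j$.*

*Proof.* Work in local units, where all nearby radii are $1+O(\varphi)$. By (4), the fraction of common neighbors of two nearby vertices $a,b$ is $\Gamma(|X_a-X_b|)+O(\varphi)$. Hence $\delta_{ab}=|X_a-X_b|+O(\varphi)$ whenever either quantity is at most $3/2$.

Suppose that $|X_l-X_{l'}|\le2\eta$. The closed neighbor balls of $l$ and $l'$ both contain $k+1$ points, so their two set differences contain equally many points. These differences have volume $O(\eta)$. By (4), their expected counts differ by $O(k\varphi\sqrt\eta)$. That difference also equals $k(r_l^d-r_{l'}^d)+O(k\eta\varphi)$. Therefore

$$|r_l-r_{l'}|\lesssim\sigma. \tag{5}$$

Now let $|\delta_{il}-1|\le\eta^2$. The terms of the sum defining $t_{il}$ are

$$\mathbf 1\{|X_{l'}-X_i|\le r_{l'}\}-\mathbf 1\{|X_{l'}-X_i|\le r_i\}.$$

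The index set lies between two balls about $X_l$ of radii $\eta\pm O(\varphi)$. A sphere about $X_i$ of radius $1+O(\varphi)$ meets either ball in a cap of area $\omega_{d-1}\eta^{d-1}(1+O(\eta))$. For the intersection of such a ball with a shell of width $O(\varphi)$, the error in (4) is

$$O\big(\sqrt{\Lambda k\varphi\eta^{d-1}}+\Lambda\big)=O(k\eta^{d-1}\sigma).$$

By (5), replacing $r_{l'}$ by $r_l$ thus changes the sum by $O(k\eta^{d-1}\sigma)$. What remains is a signed count in the shell between radii $r_i$ and $r_l$. This gives

$$t_{il}=r_l-r_i+O(\sigma)=\lambda_l-\lambda_i+O(\sigma).$$

Since $d\ge2$, the unit spheres about $X_i$ and $X_j$ meet. Some vertex lies within $\eta^2/2$ of an intersection point. So the average defining $s_{ij}$ is over a nonempty set, and each term is $\lambda_j-\lambda_i+O(\sigma)$. ∎

### 5.2 Proof of Theorem 1

Write $F=F^\circ+E$, with $F^\circ$ as in (2). The main estimate is the following.

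**Lemma 6.** *With probability $1-O(n^{-9})$, all inner vertices $a,b$ with $\operatorname{hop}(a,b)\le\ell$ satisfy*

$$\mathbf 1_a^TG\mathbf 1_b\gtrsim\tau^{2d}\,k\ell^{d+2},\qquad |\mathbf 1_a^TGEG\mathbf 1_b|\lesssim\sigma\sqrt k\;k\ell^{d+2}.$$

*Proof of Theorem 1.* Let $H=\ell^{-2}+L$ and $Q=\operatorname{diag}(\lambda)$. Then $F^\circ=QH-HQ$, so $GF^\circ G=GQ-QG$, which is (2).

The entries of $G$ are nonnegative. On the support of $\mathbf 1_a$, Lemma 4 gives $\lambda_i=\log\varrho(X_a)+O(\tau^3)$. By Lemma 6 and (3),

$$S(a,b)=\log\varrho(X_b)-\log\varrho(X_a)+O(\tau^3).$$

By Lemma 4, core vertices are at distance $\gtrsim\sqrt\tau$ from $\partial\Omega$, and $|X_i-X_{i^*}|\lesssim\sqrt\tau$. Given two core vertices, push a shortest path between them inward along the boundary normals. This gives a path at distance $\gtrsim\sqrt\tau$ from the boundary and adds $O(\sqrt\tau)$ to the length. The vertices within $O(1/N)$ of this path are inner.

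Consequently $J\lesssim N/\ell=\tau^{-2}$ in Step 3, and

$$\hat\lambda_i=\log\varrho(X_i)-\log\varrho(X_o)+O(\sqrt\tau)\quad\text{for every }i.$$

With high probability $n^{-1}\sum_j1/p(X_j)=1+O(\sqrt{\Lambda/n})$. Hence $\hat p_i=p(X_i)(1+O(\sqrt\tau))$.

An edge leaving an inner vertex $a$ has geodesic length at most $\varrho(X_a)(1+O(\varphi))$. This gives $\hat D_{ij}\ge d_\Omega(X_i,X_j)-C\sqrt\tau$. Conversely, mark points at spacing $(1-C\eta)\varrho$ along the path above, and choose a vertex within $\eta\varrho$ of each. Consecutive choices are adjacent in $W$, which gives the matching upper bound. Finally, $\sqrt\tau=k^{-\alpha}$. ∎

It remains to prove Lemma 6. We represent the graph by an integral operator, and split the error into its fluctuation and its mean.

#### 5.2.1 From the graph to an integral operator

**Charts.** Inner vertices are at distance $\gtrsim\tau$ from $\partial\Omega$. Fix a point in a $1/N$-net of that region. The net has $O(n)$ points, so it suffices to prove Lemma 6 with high probability for $a$ near this point.

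Make this point the origin, rescale so that $\varrho(0)=1$, and use tangent coordinates on $B(0,\ell\Lambda^2)$. The sample there is a Poisson process with some intensity $\iota$. Distances have the form $|(x,\Psi(x))-(y,\Psi(y))|$, with $\Psi=0$ in case (1). Since $\ell\Lambda^2=o(\tau N)$, we can extend $\Psi$ and $\iota$ to $\mathbb R^d$ so that

$$|\nabla\Psi|+|\log(\omega_d\iota/k)|\lesssim\tau,\qquad|\nabla^2\Psi|+|\nabla\log\iota|\lesssim1/N. \tag{6}$$

Indeed, multiply $\Psi$ by a smooth cutoff, and compose $\iota$ with the projection onto the ball. Extend the process by independent points outside the ball. We call any pair $(\Psi,\iota)$ satisfying (6) an *environment*.

**The reference operator.** We work on $\mathbb R^d\times\mathbb T$, where $\mathbb T=\mathbb R/\mathbb Z$, with points $z=(x,\theta)$ and Lebesgue measure. Distances, balls and convolution kernels refer to the first coordinate only. Suprema and oscillations are essential ones.

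Let $K=\mathbf 1_{B(0,1)}/\omega_d$ and $L_0f=f-K*f$. Then

$$G_0=(\ell^{-2}+L_0)^{-1}=(1+\ell^{-2})^{-1}I+R*{},\qquad R=\sum_{t\ge1}(1+\ell^{-2})^{-t-1}K^{*t}.$$

Define a local norm and two envelopes:

$$\|f\|_x=\operatorname*{osc}_{B(x,3)}f+\frac1\ell\sup_{B(x,3)}|f|,\qquad \gamma(x)=\frac{(1+|x|)^{-d}}{(1+|x|/\ell)^{3}},\qquad h(x)=\frac{(1+|x|)^{1-d}}{(1+|x|/\ell)^{4}}.$$

**Lemma 7.** *We have $\gamma\le h\le\ell\gamma$, $\int\gamma\lesssim\Lambda$, $\int h\lesssim\ell$, and*

$$\gamma*\gamma\lesssim\Lambda\gamma,\qquad\gamma*h\lesssim\Lambda h,\qquad h^2*h^2\lesssim\Lambda h^2,\qquad h*h(x)\lesssim\Lambda(1+|x|)^{2-d}.$$

*For $|x|\lesssim\ell$ we have $R(x)\gtrsim(1+|x|)^{2-d}$. If $\psi$ is supported in $B(y,3)$, then*

$$\|G_0\psi\|_x\lesssim\gamma(x-y)\sup|\psi|+h(x-y)\Big|\int\psi\Big|. \tag{7}$$

*Proof.* See Appendix A. ∎

An operator $O$ is *local at $x$ with size $a$* if $Of$ is supported in $B(x,3)$ and

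$$\sup|Of|+\ell\Big|\int Of\Big|\le a\|f\|_x.$$

Then $|\langle g,Of\rangle|\lesssim a\|g\|_x\|f\|_x$, and (7) gives $\|G_0Of\|_y\lesssim a\gamma(y-x)\|f\|_x$. So if each $O_i$ is local at $x_i$ with size $a_i$,

$$|\langle u,O_1G_0O_2\cdots G_0O_Mv\rangle|\le C^M\prod_ia_i\prod_{i<M}\gamma(x_{i+1}-x_i)\,\|u\|_{x_1}\|v\|_{x_M}. \tag{8}$$

**Embedding the vertices.** Give each vertex two independent marks, used only in the proof. The mark $U_i$ is uniform on $\mathbb T$. The mark $Z_i$ has a fixed radial density, supported in the unit ball, with a smooth square root. Put $Y_i=X_i+\tau Z_i$ in chart coordinates.

List the $\nu(x)$ vertices with $Y_i\in B(x,\tau)$ as $i_1,i_2,\dots$ in order of distance from $x$. Define

$$T(x,\theta)=i_j\quad\text{if }\ \theta+U_{i_1}\in\Big[\frac{j-1}{\nu(x)},\frac j{\nu(x)}\Big)\bmod 1,\qquad m(x,\theta)=\frac{\nu(x)}{k\tau^d}.$$

Every vertex receives the same mass, namely $\int_{T^{-1}(i)}m=\omega_d/k$. With $i=Tz$ and $j=Tz'$, set

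$$w(z,z')=\frac{m(z)m(z')}{\omega_d}W_{ij}\mathbf 1\{|z-z'|\le2\},\qquad e(z,z')=w(z,z')\,[s_{ij}-\lambda_j+\lambda_i].$$

The bracket denotes clipping to $[-C_1\sigma,C_1\sigma]$, for a large constant $C_1$. The kernel $w$ is symmetric and $e$ is antisymmetric. With $\chi_x(z,z')=\frac12(K(z-x)+K(z'-x))$, define

$$V_xf(z)=\int\chi_x(z,z')\big(w(z,z')-K(z-z')\big)\big(f(z)-f(z')\big)dz'+\ell^{-2}K(z-x)(m(z)-1)f(z),$$

$$E_xf(z)=\int\chi_x(z,z')e(z,z')f(z')dz'.$$

Two conventions make these operators local and bounded for every configuration.

- In $V_x$ and $E_x$, the graph and radii are computed using only the sample points in $B(x,20)$.
- We set $V_x=E_x=0$ unless everything is defined, $|m-1|\le C_1\tau$ on $B(x,5)$, and $\int|w(z,z')-K(z-z')|dz'\le C_1\tau$ on $B(x,3)$.

Now $V_x$ is symmetric and local at $x$ with size $O(\tau)$, since its first term integrates to zero. The operator $E_x$ is antisymmetric. It is local at $x$ with size $O(\sigma\ell)$, since antisymmetry gives $|\int E_xf|\lesssim\sigma\operatorname{osc}f$. Families of these operators whose centers are more than $40$ apart are independent.

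Let $\mathcal V=\int V_x\,dx$ and $\mathcal E=\int E_x\,dx$. Since $\tau\Lambda\to0$, the operator $G_0\mathcal V$ is a contraction for the norm $\sup_x\|\cdot\|_x$. Hence

$$\mathcal G=(\ell^{-2}+L_0+\mathcal V)^{-1}=\sum_{j\ge0}(-G_0\mathcal V)^jG_0.$$

The operator $\mathcal G$ is symmetric, and by Lemma 7 it satisfies (7) for every configuration. Call $f$ a *source* if $|f|\lesssim1$ and $f$ is supported in $B(0,C\ell)$. Splitting a source over small cubes gives

$$\sup_x\|\mathcal Gf\|_x\lesssim\ell,\qquad\int\|\mathcal Gf\|_x\,dx\lesssim\ell^{d+1}. \tag{9}$$

**Agreement with the graph.** With high probability, (4) holds for the sample and for the points $Y_i$ in the chart. Then $m=1+O(\tau)$ and $r_i=1+O(\tau)$ on $B(0,\frac34\ell\Lambda^2)$. In a configuration restricted to a ball of radius $20$, all radii are at most $3$, and those within distance $18$ of the center are unchanged. Together with Lemma 5, this shows that the clipping and both conventions have no effect in this region.

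So for a vertex function $u$, and writing $\tilde u=m\cdot(u\circ T)$, we have there

$$(\ell^{-2}+L_0+\mathcal V)(u\circ T)=\widetilde{Hu},\qquad\mathcal E(u\circ T)=\widetilde{Eu}.$$

The rest of the graph is negligible, by the Combes–Thomas argument [5]. Let $u=G\mathbf 1_a$, and let $\psi_i=\exp(c|X_i|/\ell)$ in rescaled ambient distance. Edges have bounded length and $W$ has degrees at most $k$. For small $c$,

$$(\psi^2u)^TLu=(\psi u)^TL(\psi u)-\frac1{2k}\sum_{i,j}W_{ij}u_iu_j(\psi_i-\psi_j)^2\ge-\frac{\|\psi u\|_2^2}{2\ell^2}.$$

Hence $\|\psi u\|_2\le2\ell^2\|\psi\mathbf 1_a\|_2$, and $|u|\le e^{-c'\Lambda^2}$ outside $B(0,\frac14\ell\Lambda^2)$. The same holds for $G\mathbf 1_b$.

Cut both functions off outside $B(0,\frac12\ell\Lambda^2)$. Their compositions with $T$ solve the continuous equations with sources $\tilde{\mathbf 1}_a$ and $\tilde{\mathbf 1}_b$, up to errors smaller than any power of $n$. The entries of $E$ are polynomially bounded. Up to such errors, therefore,

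$$\frac{\omega_d}k\mathbf 1_a^TG\mathbf 1_b=\langle\tilde{\mathbf 1}_a,\mathcal G\tilde{\mathbf 1}_b\rangle,\qquad\frac{\omega_d}k\mathbf 1_a^TGEG\mathbf 1_b=\langle\tilde{\mathbf 1}_a,\mathcal G\mathcal E\mathcal G\tilde{\mathbf 1}_b\rangle. \tag{10}$$

*Proof of Lemma 6.* The nonnegative source $\tilde{\mathbf 1}_a$ is at least $1/2$ on $B(X_a,c\tau\ell)$ and vanishes outside $B(X_a,C\tau\ell)$. The same holds for $b$. Put $I=(\tau\ell)^{2d}(\tau\ell+|X_a-X_b|)^{2-d}$. By Lemma 7,

$$\langle\tilde{\mathbf 1}_a,G_0\tilde{\mathbf 1}_b\rangle\gtrsim I,\qquad|\langle G_0\tilde{\mathbf 1}_a,\mathcal V\mathcal G\tilde{\mathbf 1}_b\rangle|\lesssim\tau\Lambda I.$$

Since $\mathcal G=G_0-G_0\mathcal V\mathcal G$ and $I\gtrsim\tau^{2d}\ell^{d+2}$, the first claim follows from (10).

For the second claim, let $\mathcal Z=\mathcal G\mathcal E\mathcal G$ and $\bar{\mathcal Z}=\mathbb E\mathcal Z$. Let $f^\circ$ be the average of $f$ over the cells $Q\times\mathbb T$, where $Q$ runs over a grid of cubes of diameter one. For sources $f,g$,

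$$\langle f,\mathcal Zg\rangle=\underbrace{\langle f,\mathcal Zg\rangle-\langle f^\circ,\bar{\mathcal Z}g^\circ\rangle}_{\text{Sampling Error}}+\underbrace{\langle f^\circ,\bar{\mathcal Z}g^\circ\rangle}_{\text{Mean Error}}.$$

Lemmas 8 and 11 bound both terms by $C\sigma\sqrt k\,\ell^{d+2}$. The bounds hold simultaneously for all sources, so they apply to the random sources in (10). ∎

#### 5.2.2 Bound for Sampling Error

**Lemma 8.** *With high probability, the sampling error is $O(\sigma\Lambda^2\ell^{d+2})$ for all sources $f,g$.*

*Proof.* The function $f-f^\circ$ has integral zero on each cell. By (7) for $\mathcal G$, we get $\sup_x\|\mathcal G(f-f^\circ)\|_x\lesssim\Lambda$. By (9), replacing $f,g$ by $f^\circ,g^\circ$ therefore costs $O(\sigma\ell\cdot\Lambda\cdot\ell^{d+1})$.

Let $\psi_c$ be the indicator of the cell centered at $c$, and put $Z_{cc'}=\langle\psi_c,\mathcal Z\psi_{c'}\rangle$. Changing the marked process in one cube, centered at $y$, changes $V_x$ and $E_x$ only for $|x-y|\lesssim1$. For every choice of configurations in the factors,

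$$\|\mathcal G\psi_c\|_x\lesssim h(x-c),\qquad\|\mathcal G\mathcal E\mathcal G\psi_c\|_x\lesssim\sigma\ell\Lambda h(x-c).$$

By the identity $\mathcal G'-\mathcal G=-\mathcal G'(\mathcal V'-\mathcal V)\mathcal G$, the change in $Z_{cc'}$ is at most $C\sigma\ell\Lambda\,h(y-c)h(y-c')$. The squares of these bounds sum over $y$ to $O(\sigma^2\ell^2\Lambda^3h(c-c')^2)$.

The cubes are independent. McDiarmid's inequality and a union bound give, with high probability,

$$|Z_{cc'}-\mathbb EZ_{cc'}|\lesssim\sigma\ell\Lambda^2h(c-c')\qquad\text{for all }c,c'\in B(0,C\ell).$$

Summing over $c$ and $c'$ proves the lemma. ∎

#### 5.2.3 Bound for Mean Error

Absolute values alone bound the mean error by $\sigma\ell^{d+3}$, which is too large by a factor $\ell/\sqrt k$. Two lemmas prepare the improvement. The first compares nearby environments.

**Lemma 9.** *Suppose that two environments satisfy $|\nabla\Psi-\nabla\Psi'|+|\log\iota-\log\iota'|\lesssim\beta$ at $x_1,\dots,x_M$, where $\beta\ge1/N$. Their operators can be coupled so that, outside an event of probability $O(M^C\sqrt k\,\beta/\tau)$, each $V_{x_i}$ equals $V'_{x_i}$ and each $E_{x_i}-E'_{x_i}$ has size $O(M^2\ell/N^2)$.*

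*Proof.* See Appendix B. ∎

Note that $N^{-2}\le\sigma\sqrt k\,\beta/\tau$. So the expectations of a product as in (8) under the two environments differ by at most $CM^C\sqrt k\,\beta/\tau$ times the bound (8).

The second lemma counts paths. For a path $\mathbf x$ in $\mathbb R^d$ with steps $y_1,\dots,y_M$, write

$$\gamma(\mathbf x)=\prod_i\gamma(y_i),\qquad D=1+\sum_i|y_i|.$$

Call the path *irreducible* if, for each step, some point before that step lies within distance $40$ of some point after it.

**Lemma 10.** *Integrating over the steps of irreducible paths,*

$$\int D(1+D/\ell)^2\,\gamma(\mathbf x)\,dy_1\cdots dy_M\le C(C\Lambda)^M.$$

*Proof.* We have $1+D/\ell\le2\prod_i(1+|y_i|/\ell)$. So we may drop the squared factor if we replace $\gamma$ by $\gamma_1(y)=(1+|y|)^{-d}(1+|y|/\ell)^{-1}$. This function also satisfies $\int\gamma_1\lesssim\Lambda$ and $\gamma_1*\gamma_1\lesssim\Lambda\gamma_1$.

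The term $1$ in $D$ contributes at most $(C\Lambda)^M$. Consider the term $|y_j|$. By irreducibility, $j$ lies in an interval of indices whose steps sum to a vector of length at most $40$. There are at most $M^2$ such intervals. The other steps in the interval sum to $-y_j+O(1)$, so integrating all steps except $y_j$ gives at most $(C\Lambda)^{M}\gamma_1(y_j)$. Finally, $\int|y|\gamma_1(y)^2dy\lesssim1$ because $d\ge2$. ∎

**Lemma 11.** *For all sources $f,g$ that do not depend on $\theta$, $|\langle f,\bar{\mathcal Z}g\rangle|\lesssim\sigma\sqrt k\,\ell^{d+2}$.*

*Proof.* **Reduction to irreducible paths.** For a sequence of random operators, let $\mathfrak m(O_1,\dots,O_M)=\mathbb E[O_1G_0\cdots G_0O_M]$. Define

$$\kappa(O_1,\dots,O_M)=\sum(-1)^{q-1}\mathfrak m(B_1)G_0\cdots G_0\mathfrak m(B_q),$$

where the sum runs over all ways to cut the sequence into consecutive blocks $B_1,\dots,B_q$. Inclusion–exclusion over the set of cuts gives

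$$\mathfrak m(O_1,\dots,O_M)=\sum\kappa(B_1)G_0\cdots G_0\kappa(B_q). \tag{11}$$

If an initial segment is independent of the rest, then $\kappa=0$, because the terms with and without a cut there cancel in pairs.

Expand both copies of $\mathcal G$ in $\bar{\mathcal Z}$, apply (11), and single out the block containing $\mathcal E$. The blocks on each side sum to $\bar{\mathcal G}=\mathbb E\mathcal G$. With $u=\bar{\mathcal G}f$ and $v=\bar{\mathcal G}g$, we obtain

$$\langle f,\bar{\mathcal Z}g\rangle=\int\Sigma_{x_0}(u,v)\,dx_0,$$

$$\Sigma_{x_0}(u,v)=\sum_{j,j'\ge0}(-1)^{j+j'}\int\big\langle u,\kappa(V_{x_{-j}},\dots,V_{x_{-1}},E_{x_0},V_{x_1},\dots,V_{x_{j'}})v\big\rangle\prod_{i\ne0}dx_i.$$

The integrand vanishes unless $\mathbf x=(x_{-j},\dots,x_{j'})$ is irreducible. With $M=j+j'$, (8) bounds it by

$$C\sigma\ell\,(C\tau)^M\gamma(\mathbf x)\,\|u\|_{x_{-j}}\|v\|_{x_{j'}}. \tag{12}$$

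Since $\tau\Lambda\to0$, all series converge absolutely, which justifies the rearrangement. The functions $u,v$ are deterministic and satisfy the bounds (9).

**Freezing the environment.** Let $\Sigma^0_{x_0}$ be the same form in the environment with constant intensity $\iota(x_0)$ and with $\Psi$ replaced by its tangent map at $x_0$. Along $\mathbf x$, Lemma 9 applies with $\beta=D/N$. By (9), (12) and Lemma 10,

$$\int|\Sigma_{x_0}(u,v)-\Sigma^0_{x_0}(u,v)|\,dx_0\lesssim\sigma\ell\cdot\frac{\sqrt k}{\tau N}\cdot\ell\cdot\ell^{d+1}\le\sigma\sqrt k\,\ell^{d+2}. \tag{13}$$

**Symmetry.** Transposition reverses a path. Since $G_0$ and the $V_x$ are symmetric and $E_{x_0}$ is antisymmetric, $\Sigma^0_{x_0}$ is an antisymmetric form.

The frozen distance is given by a constant quadratic form. Take orthonormal coordinates $\xi_1,\dots,\xi_d$, centered at $x_0$, along its principal axes. Each reflection $\xi_i\mapsto-\xi_i$ preserves that distance, the Euclidean distance and the law of the marked process. It therefore preserves $\Sigma^0_{x_0}$.

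On two different functions among $1,\xi_1,\dots,\xi_d$ the form vanishes by a reflection. On two equal ones it vanishes by antisymmetry. Thus

$$\Sigma^0_{x_0}(P,P')=0\quad\text{for all affine functions }P,P'. \tag{14}$$

The series defining these values converge by Lemma 10.

**The averaged solutions are nearly affine.** Shifting all marks $U_i$ has the same effect as shifting $\theta$, and it preserves their law. So $u$ does not depend on $\theta$.

For $|y|\le1$, let $\bar{\mathcal G}'$ correspond to the environment translated by $y$. Then

$$u(\cdot+y)-u=\bar{\mathcal G}'\big(f(\cdot+y)-f\big)+(\bar{\mathcal G}'-\bar{\mathcal G})f.$$

Splitting $f$ over cells writes $f(\cdot+y)-f$ as a sum of bounded local pieces of integral zero. By (7), the first term is $O(\Lambda)$ in every norm $\|\cdot\|_x$. Apply Lemma 9, with $\beta=1/N$, to each term of the series for $\mathcal G$. This bounds the second term by

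$$C\sum_{j\ge1}j^C(C\tau\Lambda)^j\frac{\sqrt k}{\tau N}\,\ell\lesssim\sqrt k.$$

Hence all mixed second differences of $u$ with steps of length at most one are $O(\sqrt k)$.

Let $\rho$ be a smooth even probability density supported in $B(0,\frac12)$, and put $u^\sharp=\rho*\rho*u$. Both $u-u^\sharp$ and $\nabla^2u^\sharp$ are integrals of such second differences, so they are $O(\sqrt k)$. Let $P_u$ be the affine Taylor polynomial of $u^\sharp$ at $x_0$. For $|x-x_0|\le D$,

$$\|u-P_u\|_x\lesssim\sqrt k\,D(1+D/\ell),\qquad\|P_u\|_x\lesssim(1+D/\ell)\|u\|_{x_0}.$$

The same bounds hold for $v$.

**Conclusion.** By (14),

$$\Sigma^0_{x_0}(u,v)=\Sigma^0_{x_0}(u-P_u,v)+\Sigma^0_{x_0}(P_u,v-P_v).$$

Apply (12). Integrate first over $x_0$, with the steps fixed, using (9). Then integrate over the steps using Lemma 10. This gives

$$\int|\Sigma^0_{x_0}(u,v)|\,dx_0\lesssim\sigma\ell\cdot\sqrt k\cdot\ell^{d+1}.$$

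Together with (13), this proves the lemma. ∎

## A Proof for Lemma 7

The pointwise comparisons and the integrals are direct, and $\int h^2\lesssim\Lambda$ because $d\ge2$. In a convolution at $x$, one of the two arguments has length at least $|x|/2$. This gives the bounds for $\gamma*\gamma$ and $h^2*h^2$.

For $\gamma*h$, the region where the argument of $h$ is shorter than $|x|/2$ contributes $O(\gamma(x)\min(1+|x|,\ell))=O(h(x))$. The rest contributes $O(\Lambda h(x))$. For $h*h$, the balls of radius $|x|/2$ about $0$ and $x$ contribute $O((1+|x|)^{2-d})$. The rest is at most $\int_{|y|\ge|x|/2}h^2\lesssim\Lambda(1+|x|)^{2-d}$.

The Fourier transform $\hat K$ is even and has bounded derivatives. It satisfies $|\hat K(\xi)|\le e^{-c|\xi|^2}$ for $|\xi|\le1$, and $|\hat K(\xi)|\le\min(1-c,C/|\xi|)$ otherwise. For fixed multi-indices $a,b$ and $t\ge t_0$, it follows that

$$\int|\partial^a(\xi^b\hat K^t)|\,d\xi\lesssim t^{(|a|-|b|-d)/2}.$$

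Fourier inversion gives

$$|\nabla^jK^{*t}(x)|\lesssim t^{-(d+j)/2}(1+|x|/\sqrt t)^{-d-5},\qquad j=0,1,2.$$

The terms with $t<t_0$ are bounded and have bounded support.

Now sum over $t$, using $(1+\ell^{-2})^{-t}\le e^{-t/2\ell^2}$ and $1+|x|/\ell\le(1+|x|/\sqrt t)(1+\sqrt t/\ell)$. For bounded steps, the first differences of $R$ are $O(h)$ and its second differences are $O(\gamma)$. Using also $e^{-t/4\ell^2}\lesssim\ell/\sqrt t$, we get $R\lesssim\ell h$. These bounds give (7), because

$$R*\psi(x)=R(x-y)\int\psi+\int\psi(z)\big(R(x-z)-R(x-y)\big)dz.$$

Finally, the local central limit theorem gives $K^{*t}(x)\gtrsim t^{-d/2}$ for $t\ge t_0+|x|^2$. Summing over $t\asymp t_0+|x|^2$ proves the lower bound on $R$. ∎

## B Proof for Lemma 9

We may assume that $M^C\sqrt k\,\beta/\tau\le1$ for a large $C$. Operators belonging to different components of $\bigcup_iB(x_i,20)$ are independent in both environments. It therefore suffices to treat one component. It lies well inside a ball $B$ of radius $O(M)$ centered at one of the $x_i$.

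Let $\Pi$ be the orthogonal projection of $(x,\Psi(x))$ onto the tangent plane at that center, written in orthonormal coordinates that depend smoothly on the plane. Define $\Pi'$ likewise.

A chord over $B$ makes an angle $O(M/N)$ with the tangent plane. Hence $\Theta=\Pi'^{-1}\circ\Pi$ carries the first distance to the second up to a factor $1+O(M^2/N^2)$. By (6), $\Theta$ moves points by $O(M^2\beta)$ and has Jacobian $1+O(M\beta)$. We couple in three steps.

1. **Points.** The total variation distance between two Poisson processes is at most the $L_2$ distance between the square roots of their intensities. So the second process on $\Theta(B)$ can be made the image of the first, except with probability $O(M^C\sqrt k\,\beta)$.

2. **Marks.** Use the same marks $U_i$. The laws of $X_i+\tau Z_i$ and $\Theta(X_i)+\tau Z_i'$ are at Hellinger distance $O(M^2\beta/\tau)$, and there are $O(kM^d)$ points in expectation. So we can make all $Y_i=Y_i'$, except with probability $O(M^C\sqrt k\,\beta/\tau)$.

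3. **Edges.** Except with probability $O(M^Cn^{-10})$, the restrictions to the balls $B(x_i,20)$ do not affect the neighbor sets that enter the operators, and the relevant radii are at most $2$. A neighbor set then differs between the two processes only if the $k$-th and $(k+1)$-th neighbor distances are within $O(M^2/N^2)$. This has probability $O(kM^2/N^2)$ per vertex, and $O(M^Ck^2/N^2)$ in total. In case (2), $k^2/N^2\le\sqrt k/N$. In case (1), $\Theta$ is the identity and no neighbor set changes.

Outside these events, $T$, $m$, $W$ and $s$ agree near each $x_i$, so $V_{x_i}=V'_{x_i}$. The logarithms of the radii differ by $O(M^2/N^2)$. Since clipping is Lipschitz and odd, the claim for $E_{x_i}$ follows. ∎

## C Proof for Theorem 3

Let $U_1\le\dots\le U_n$ be the order statistics of $n$ uniform points in $[0,n]$. For $t\in[0,1]$ put

$$\Phi_t(u)=u+\frac{tu^2}{2n},\qquad Y_i=\Phi_t(U_i).$$

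At $t=0$ and $t=1$, the points $Y_i/n$ are ordered samples from $p_0$ and $p_1$. The observed graph is a uniformly random relabeling of the graph of $Y$, so it suffices to compare the graphs of $Y$. We construct a flow that keeps this graph fixed as $t$ varies and nearly preserves the law of $U$.

**A flow that preserves the graph.** A point and its neighbors form a window of $k+1$ consecutive indices. So the graph is determined by the signs of

$$M_{a,i}=Y_a+Y_{a+k+1}-2Y_i,\qquad a<i<a+k+1.$$

Call $\{a,i,a+k+1\}$ a *constraint* with slack $|M_{a,i}|$. Also call $\{i,i+1\}$ a constraint, with slack $Y_{i+1}-Y_i$. The *$\varepsilon$-clusters* are the connected components formed by the constraints of slack less than $\varepsilon$.

Let $w=(\partial_t\Phi_t)\circ\Phi_t^{-1}$, so that $|w''|\lesssim1/n$ and $|w'''|\lesssim1/n^2$. If the $\varepsilon$-cluster of $i$ has extreme indices $a$ and $b$, put

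$$\xi_i^\varepsilon=(Y_i-Y_a)(Y_i-Y_b)\,w[Y_a,Y_i,Y_b],$$

where the last factor is a divided difference. This is $w(Y_i)$ minus the linear interpolant of $w$ between $Y_a$ and $Y_b$. Set

$$\varepsilon_0=\Lambda^{-4},\qquad\xi=\frac1{\varepsilon_0}\int_0^{\varepsilon_0}\xi^\varepsilon d\varepsilon,\qquad\Xi_i=\frac{\xi_i}{\Phi_t'(U_i)}.$$

The values of $\varepsilon$ at which clusters merge are minima of maxima of slacks, so $\Xi$ is Lipschitz in $U$. We have $\Xi_1=\Xi_n=0$, and $\Xi_i=\Xi_{i+1}$ when $U_i=U_{i+1}$. Thus $\Xi$ is tangent to the faces of the simplex of ordered configurations, and the flow $\dot U=-\Xi$ preserves the simplex.

Along this flow, $\dot Y_i=w(Y_i)-\xi_i$. If $M_{a,i}=0$, its three indices share a cluster for every $\varepsilon>0$. Their velocities are then values of a single affine function, so $\dot M_{a,i}=0$. The flow therefore preserves every sign, and hence the graph. By Liouville's formula, the total variation distance is at most

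$$\int_0^1\mathbb E|\operatorname{div}\Xi|\,dt.$$

Because $\Xi$ is tangent to the faces, it extends by permutations and reflections to a Lipschitz field on the torus $(\mathbb R/2n\mathbb Z)^n$. Parseval's identity there gives

$$\mathbb E(\operatorname{div}\Xi)^2\le\sum_i\mathbb E|\nabla\Xi_i|^2. \tag{15}$$

Suppose that the $\varepsilon_0$-cluster of $i$ has $q$ points and diameter $\Delta$. For almost every configuration, $\xi_i$ is a weighted sum of at most $q$ interpolation errors. Each error is $O(\Delta^2/n)$ and has gradient $O(\Delta/n)$. Each weight has gradient $O(1/\varepsilon_0)$. Hence

$$|\nabla\Xi_i|\lesssim\frac{q(1+\Delta)^2}{n\varepsilon_0}. \tag{16}$$

**Clusters are small.** Fix $t$ and divide $[0,n]$ into equal cells of length about $C\Lambda$. With probability $1-O(n^{-20})$, every cell contains $\asymp\Lambda$ points. Condition on such an assignment of the unordered sample points to cells. The points are then independent and uniform in their cells.

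Call a pair or triple of points a *candidate* if it is a constraint of slack less than one for some positions within the cells. Each point lies in $O(\Lambda^2)$ candidates. Indeed, the cells determine every rank and every order statistic up to $O(\Lambda)$, and $Y_{a+j}-Y_a\ge cj-C\Lambda$. So any one member of a constraint confines the others to $O(1)$ cells.

Let $j=\lceil\Lambda\rceil$. A cluster with more than $2j+1$ points contains a sequence of $j$ candidates of slack less than $\varepsilon_0$, each of which, after the first, meets the earlier ones and contains a new point. There are at most $n(Cj\Lambda^2)^j$ such sequences of candidates. Revealing points in order shows that each has all its slacks below $\varepsilon_0$ with probability at most $(C\varepsilon_0)^j$. The total probability is at most $n(C/\Lambda)^{\Lambda}=O(n^{-20})$.

Outside these events, $q\lesssim\Lambda$ and $\Delta\lesssim\Lambda(k+\Lambda)\lesssim k\Lambda^2$. So (16) gives $|\nabla\Xi_i|\lesssim k^2\Lambda^9/n$. On the exceptional events, (16) gives $O(n^2\Lambda^4)$, which contributes negligibly. By (15),

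$$\mathbb E|\operatorname{div}\Xi|\lesssim k^2\Lambda^9/\sqrt n$$

uniformly in $t$, and the theorem follows. ∎
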